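# One Spike per Tile: An Asymptotically Tight 7f Threshold for Exact Byzantine Agreement with a Fixed Firing Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The spike-time interface of Ferdowsi, DehghanChenary, Tierney and Aral connects $n$ neuromorphic tiles, up to $f$ of which are Byzantine. Their protocol fires every tile in every epoch and bounds the remaining disagreement by a multiple of the decoding error $\rho$. We ask what is possible when each tile fires at most once in the entire execution.

We determine the resilience threshold asymptotically for deterministic protocols with a clean start, a fixed firing order and no signatures. For $n\ge7f+1$, an explicit protocol reaches exact binary agreement with at most $7f+1$ correct spikes, for every $\rho$. Each spike time carries $O(\log f)$ bits. For every $\varepsilon>0$ and all large $f$, no such protocol exists when $2f<n\le(7-\varepsilon)f$, even with perfect timing and unlimited message length. The classical speak-once algorithm uses $(2f+1)(f+1)$ processors.

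For $n\ge8f+1$ and any positive integer $Q<1/(2\rho)$, a variant handles real inputs with the original affine code. It finishes in $8f+1$ epochs, and all correct tiles output the same value within $1/(2Q)$ of their input range.

## 1. Introduction

Tiles of a neuromorphic system may hold replicas of one control parameter. Ferdowsi et al. [1] reconcile these replicas through their Spike-time Interface for Faults, or SIF, which turns a labeled spike time into a value with error at most $\rho$. Their protocol SpikeTrim applies a trimmed mean in every epoch. For $n\ge3f+1$, its asymptotic disagreement is at most
$$\Phi_\rho=\min\Big\{1,\ \frac{2\rho(n-2f)}{n-3f}\Big\}.$$
Every epoch costs one spike per tile, and the replicas can drift together without a bound better than $\rho$ per epoch.

We study how far the spike count can be reduced. The budget is that of a single SpikeTrim epoch, one spike per tile. Tiles may spend it at different times, so that later tiles react to earlier ones. The difficulty is that a tile that has fired can never echo or correct anything. A faulty tile may also be the last to fire. Simple counting fails in this setting.

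**Observation 1.1 (Symmetric counting preserves disagreement).** Let each tile add up the $\pm1$ votes that it hears and vote with the sign of its latest nonzero sum. A faulty first tile sends $+1$ to the even tiles and $-1$ to the odd tiles. The two sums then alternate between $(1,-1)$ and $(2,0)$. The two groups disagree however many correct tiles follow.

A correct spike must therefore bring the listeners closer together, whichever value it supports. Our protocol SpikeOnce does this with two counters per tile. Four correct spikes undo the damage of one faulty spike.

The paper makes three contributions. All concern deterministic protocols with a clean start and a fixed firing order.

1. **Exact agreement with $7f+1$ spikes.** For $n\ge7f+1$, one spike per tile suffices for exact agreement, for every $\rho$. The binary protocol takes $O(f^3)$ epochs (Theorem 5.5).
2. **A matching lower bound.** For large $f$ and $2f<n\le(7-\varepsilon)f$, every valid protocol has a positive disagreement floor, even without timing error (Theorem 3.3). Speaking once thus raises the threshold from $3f$ to $(7-o(1))f$.
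3. **A linear-time protocol for real inputs.** For $n\ge8f+1$ and $2\rho Q<1$, each turn can be a single epoch that uses the encoder and decoder of [1]. Agreement is exact, and the output is within $1/(2Q)$ of the correct input range (Theorem 6.2).

*Paper organization.* Section 2 reviews earlier work. Section 3 gives the model and the lower bound. Section 4 presents SpikeOnce, and Section 5 proves convergence. Section 6 gives the linear-time variant. Section 7 discusses costs and limitations.

## 2. Related work

### 2.1 Byzantine agreement with few transmissions

When processes may speak repeatedly, exact and approximate agreement both have threshold $n\ge3f+1$ [2, 3]. The closest earlier result is the one-bit algorithm of Bar-Noy and Dolev [4]. It uses $(2f+1)(f+1)$ processors and $f+1$ rounds, and each processor speaks once. Our protocols take more time and use linearly many processors. The recursive protocols of Berman, Garay and Perry [5] and of Coan and Welch [6] have optimal resilience, but a process speaks at every level of the recursion. We know of no earlier linear threshold for deterministic speak-once agreement without signatures.

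Speak-once parties also appear in cryptography. The YOSO model [7] relies on randomly assigned roles. Nielsen, Ribeiro and Obremski [8] allow worst-case corruptions and study randomness generation with public messages. Round-robin ledgers [9] rely on signatures. In SIF a faulty sender can equivocate, and a receiver cannot prove what it heard.

### 2.2 First-Fit coloring

First-Fit receives intervals one at a time. It gives each the least color not used on an earlier interval that intersects it. Our lower bound converts such a coloring into a chain of indistinguishable executions, in the style of Fischer and Lynch [10]. The interval families are those of Kierstead, Smith and Trotter [11].

For clique number $\omega$, the earlier upper bound of $8\omega$ colors [12] was recently improved to $(3+2\sqrt2)\omega$ [13]. We use neither bound. A protocol must defeat every chain of executions, and we know of no way to derive one from a coloring bound.

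## 3. Fixed-order protocols and the agreement task

### 3.1 Tiles, faults, and turns

There are $n$ tiles, of which at most $f\ge1$ are Byzantine. A Byzantine tile may send different events to different receivers. Time is divided into numbered epochs. We use three properties of SIF [1, Sections 3 and 4].

- A correct spike reaches every correct tile within its epoch, under a label that cannot be forged.
- Its position in the epoch encodes a value in $[0,1]$, which is decoded with error at most $\rho$.
- A receiver admits at most one event per label and epoch.

**Definition 3.1 (Fixed-order protocol).** Each tile is assigned in advance a finite interval of epochs, called its *turn*. Two turns either coincide or are disjoint. A correct tile emits only during its turn. Its emission is a deterministic function of its input and of what it observed before the turn. After the last turn it outputs a deterministic function of its input and all its observations.

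We number the tiles in the order of their turns. Executions start clean, with no corrupted memory. Let $m$ and $M$ be the least and greatest correct inputs. A protocol is *valid with slack $\sigma$* if all correct outputs lie in $[m-\sigma,M+\sigma]$. It reaches *exact agreement* if they are all equal.

One spike can carry a symbol from any finite alphabet. The turn has one epoch per symbol, and the sender fires in the corresponding epoch. A receiver reads the first epoch of the turn that contains an event with the sender's label. If there is none, it reads a fixed symbol. This code works for every $\rho$.

### 3.2 The necessary fault threshold

**Lemma 3.2 (From colorings to executions).** Let $n>2f$. Suppose that First-Fit uses at least $n-2f$ colors on a finite family of closed bounded intervals, and that no point lies in more than $f$ of them. Then there is a number $K$, depending only on $n$ and the family, with the following property. Every fixed-order protocol that is valid with slack $\sigma<1/2$ on binary inputs has an execution in which two correct outputs differ by at least $(1-2\sigma)/K$.

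*Proof.* All executions below have perfect timing. Choose $A_0<A_1$ so that all intervals lie in $(A_0,A_1)$. Give each tile $j$ a nonempty closed set $F_j\subset\mathbb R$.

- For $j\le f$, let $F_j=(-\infty,A_0]$.
- For $f<j\le2f$, let $F_j=[A_1,\infty)$.
- For $j>2f$, let $F_j$ be the union of the intervals of color $n+1-j$.

Every point lies in at most $f$ of these sets. Call the components of $\mathbb R\setminus F_j$ the *gaps* of $j$.

If $i<j$, then each gap of $j$ meets at most one gap of $i$. For $i\le2f$, tile $i$ has only one gap. For $i>2f$, a gap of $j$ meeting two gaps of $i$ would contain a whole interval of color $n+1-i$. By the First-Fit rule, that interval intersects an interval of the smaller color $n+1-j$. This is impossible inside a gap of $j$.

Assign input $0$ to a gap that is unbounded to the left, and input $1$ to every other gap. Define an emission $e(G)$ for each gap $G$ of $j$, by induction on $j$. The *prescribed observation* of $G$ from $i<j$ is $e(G')$ if $G$ meets the gap $G'$ of $i$. It is silence if $G$ meets no gap of $i$. Let $e(G)$ be what tile $j$ emits given the input of $G$ and these observations.

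For $t\in\mathbb R$, an execution has *type $t$* if it satisfies the following conditions.

- Tile $j$ is faulty exactly when $t\in F_j$. Otherwise it has the input of its gap $G_j\ni t$.
- Faulty tiles send only during their own turns.
- A faulty tile $i$ sends each correct $j>i$ the prescribed observation of $G_j$.

The messages from a faulty $i$ to a correct $j<i$ are free. They arrive too late to affect the emission of $j$. The gaps of any two correct tiles meet at $t$. By induction, each correct $j$ therefore receives its prescribed observations and emits $e(G_j)$.

Call two executions *linked* if some tile is correct in both and has the same input and observations in both. Two executions of the same type are joined by at most $n$ links. To see this, change the free messages for one receiver at a time. Another correct tile exists and notices nothing.

Now list in increasing order all endpoints of the sets $F_j$, together with one point from each open interval that these endpoints cut out. Let $t$ be an endpoint and $t'$ a neighbor in the list. Since the $F_j$ are closed, a tile that is correct at $t$ is correct at $t'$, with the same gap. Take an execution of type $t'$ and declare the additional tiles faulty without changing their behavior. The result is a linked execution of type $t$.

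This gives a chain of at most $K$ executions, where $K$ does not depend on the protocol. All correct inputs are $0$ in the first execution and $1$ in the last. The intervals spanned by the correct outputs of linked executions intersect. Their lengths therefore sum to at least $1-2\sigma$. ∎

We use the following result of Kierstead, Smith and Trotter [11, Proposition 2 and Sections 3–4]. For every $r<5$ there is a constant $C$ such that, for every $k$, First-Fit uses at least $rk-C$ colors on some ordering of some interval graph with clique number at most $k$.

**Theorem 3.3 (Necessary fault threshold).** For every $\varepsilon>0$ and all sufficiently large $f$, let $2f<n\le(7-\varepsilon)f$. There is $K=K(n,f)$ such that every fixed-order protocol that is valid with slack $\sigma<1/2$ has worst-case disagreement at least $(1-2\sigma)/K$. This holds even for binary inputs, perfect timing, and any number of spikes within a turn.

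*Proof.* Take $r=5-\varepsilon/2$ and $k=f$. For large $f$ we have $rf-C\ge n-2f$. A finite interval graph can be represented by closed bounded intervals, so Lemma 3.2 applies. ∎

There are also families with $3f-2$ colors and clique number $f$ for every $f$ [11, Section 2]. Hence $3f+1$ tiles are insufficient for every $f\ge2$.

## 4. The SpikeOnce protocol

The protocol has two layers. An update rule removes disagreement. An outer layer protects validity at the cost of $2f$ further speakers. We describe both for binary inputs.

### 4.1 The outer layer

An *update rule* consists of a set of states and a map from a state and a message to a new state. Each state has a *preference* in $\{0,1\}$ and a message of its own. There is one initial state for each bit $\ell$.

The *default run* for $\ell$ is in that initial state at step $1$. At each later step it processes the message of its own current state. We call this message the *$\ell$-default* of the step. We require that the default run always prefers $\ell$.

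Now consider a set of tiles. In step $1$ each takes an initial state, and in each later step each processes a message. Step $1$ is *regular* if all tiles take the same state. A later step is *regular* if all tiles process the same message, and it is the message of the current state of one of them. The rule has *cost $r$* if any $rf+1$ steps, at most $f$ of them irregular, end with a common preference.

**Algorithm 1 (SpikeOnce at a correct tile, for a rule of cost $r$).**

1. Tiles $1,\dots,2f+1$ send their inputs. Let $\ell$ be the majority of the bits received, and let $d$ be the number of other bits. Take the initial state for $\ell$. This is step $1$.
2. For $t=2,\dots,rf+1$, perform step $t$:
   - Tile $2f+t$ sends the message of its current state.
   - If the received message differs from the $\ell$-default of step $t$, increase $d$ by one.
   - If $d\le f$, process the $\ell$-default. Otherwise process the received message.
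3. Output the current preference.

A speaker also delivers its message to itself. Tiles beyond $(r+2)f+1$ only listen.

**Theorem 4.1 (Rule-to-protocol transfer).** If the rule has cost $r$ and $n\ge(r+2)f+1$, then Algorithm 1 reaches exact binary agreement with slack $0$.

*Proof.* Suppose that all correct inputs equal $\ell$. Every correct tile has majority $\ell$. By induction, only faulty speakers increase $d$, so all correct tiles follow the default run and output $\ell$. This proves validity.

For agreement, we show that at most $f$ steps are irregular for the set of correct tiles. Let $n_\ell$ count the correct tiles with input $\ell$ among the first $2f+1$. Call a step $t\ge2$ *overridden* if its speaker is correct and some correct tile processes a different message. An irregular step $t\ge2$ either has a faulty speaker or is overridden.

A correct tile with majority $\ell$ starts with $n_{1-\ell}\le d\le f$. It can thus replace only the first $f-n_{1-\ell}$ correct messages that differ from the $\ell$-default. These messages are the same for all such tiles.

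We now choose a step $\tau$ before which all steps are regular. Let $k$ count the faulty speakers up to and including step $\tau$, where all of the first $2f+1$ tiles belong to step $1$.

- If both majorities occur, take $\tau=1$. At most $2f-n_0-n_1=k-1$ steps are overridden.
- If all correct tiles have majority $\ell$, let $\tau$ be the first step at which one of them reaches $d=f+1$. If there is no such step, all steps are regular and we are done. Correct speakers send the default in steps $2,\dots,\tau$, so $f+1\le n_{1-\ell}+k$. Again at most $k-1$ steps are overridden.

At most $f-k$ faulty speakers come after step $\tau$. The number of irregular steps is therefore at most $1+(k-1)+(f-k)=f$. ∎

### 4.2 The two-counter rule

A state is a triple $(p,a,b)$, where $p$ is the preference. The integer $a$ is the *lead* counter and belongs to the bit $p$. The integer $b$ is the *trailing* counter and belongs to the bit $1-p$. We require
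$$a\ge b\ge-a/4,\tag{1}$$
which implies $a\ge0$. The initial state for $\ell$ is $(\ell,4,-1)$.

A message is a triple $(q,x,y)$ consisting of a bit and two integers, with $x\ge0$. The message of the state $(p,a,b)$ is
$$q=p,\qquad x=\max\{a-1,\ 4-4b\},\qquad y=b-1.$$
By (1), it satisfies
$$x\ge y,\qquad x\ge-4y,\qquad a-1\le x\le a+4.\tag{2}$$
The first two inequalities give $x\ge0$.

Write $\operatorname{clip}(v,l,u)=\min\{u,\max\{l,v\}\}$.

**Algorithm 2 (State $(p,a,b)$ processes message $(q,x,y)$).**

1. If $p=q$, set $\alpha=\operatorname{clip}(x,a-6,a+4)$ and $\beta=b-1$.
2. If $p\ne q$, set
$$\alpha=\operatorname{clip}(y,a-6,a+4),\qquad h=\max\{\lceil x/6\rceil,y\},$$
$$z=\begin{cases}x&\text{if }\alpha\le h,\\ h&\text{if }\alpha>h,\end{cases}\qquad \beta=\operatorname{clip}(z,b-1,b+4).$$
3. Set $p'=p$ if $\alpha\ge\beta$, and $p'=1-p$ otherwise.
4. Set $a'=\max\{\alpha,\beta\}$ and $b'=\max\{\min\{\alpha,\beta\},\lceil-a'/4\rceil\}$.

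Informally, counters move toward those of the speaker at bounded speed. A listener with a strong opposite lead raises its trailing counter only as far as $h$. A tile whose trailing counter is high announces a decreasing lead, so the counters do not keep growing while the outcome is contested.

The new state satisfies (1) provided that $a'\ge0$. If $p=q$ or $a\ge6$, then $\alpha\ge0$. Otherwise $b\ge-1$ and $z\ge0$, so $\beta\ge0$. The rule is thus well defined. Its default run is in state $(\ell,4t,-t)$ after step $t$.

## 5. Convergence and exact agreement

We measure the disagreement of a set of states by one integer. It rises by four in an irregular step and falls by one in a regular step.

Let $c_i(v)$ be the counter of tile $i$ for the bit $v$. Thus $c_i(p_i)=a_i$ and $c_i(1-p_i)=b_i$. Put
$$H(u,v)=u+v+\min\{u,v\}.$$

**Definition 5.1 (Coherence).** For an integer $B$, a set of states is *$B$-coherent* if for all $i$ and $j$, including $i=j$,
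$$b_i\le B,\tag{C1}$$
$$a_j-2c_i(p_j)\le4B,\tag{C2}$$
$$H(a_i,a_j)\le8B\quad\text{whenever }p_i\ne p_j.\tag{C3}$$

Leads are nonnegative. For $B<0$, condition (C3) therefore forces a common preference.

Primes denote values after a step. Note that $c_i'(p_i)\ge\alpha_i$ and $c_i'(1-p_i)\ge\beta_i$. Given an integer $B'$, call tile $j$ *large* if $a_j'>B'$, and *small* otherwise.

**Lemma 5.2 (Small tiles need no check).** The new states are $B'$-coherent if the following three conditions hold.

- (a) $\min\{\alpha_i,\beta_i\}\le B'$ for every $i$.
- (b) The new states satisfy (C2) with $B'$ whenever $j$ is large.
- (c) The new states satisfy (C3) with $B'$ whenever $i$ and $j$ are both large.

*Proof.* Every tile has $-a_i'\le4B'$. For a large tile this is (b) with $i=j$. For a small tile it follows from $0\le a_i'\le B'$. Hence $\lceil-a_i'/4\rceil\le B'$, and (a) gives (C1).

If no tile is small, we are done. Otherwise $B'\ge0$, and both counters of a small tile are at most $B'$. By (b), every lead is at most $6B'$. By (1), every counter is then at least $-3B'/2$. For small $j$ and any $i$ we obtain
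$$a_j'-2c_i'(p_j')\le B'+3B',\qquad H(a_i',a_j')\le a_i'+2a_j'\le8B'.\qquad∎$$

### 5.1 Irregular steps

**Lemma 5.3 (Bounded damage).** If $B$-coherent states process arbitrary, possibly different messages, then the new states are $(B+4)$-coherent.

*Proof.* Let $B'=B+4$. We have $\beta_i\le b_i+4\le B'$. This gives (a) and shows that a tile that changes its preference is small. A large tile keeps its preference, and its lead grows by at most $4$. No counter falls by more than $6$. The left side of (C2) in (b) thus grows by at most $16$, and the left side of (C3) in (c) by at most $12$. Apply Lemma 5.2. ∎

### 5.2 Regular steps

**Lemma 5.4 (Progress).** If $B$-coherent states all process the message of one of them, then the new states are $(B-1)$-coherent.

*Proof.* Let $B'=B-1$, and let $(q,x,y)$ be the message of tile $s$. By (C1) and (2),
$$y\le B',\qquad -x\le4B',\qquad h\le x\le6h.\tag{3}$$

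*Two estimates for a tile $i$ with $p_i\ne q$.* The first is
$$H(a_i-6,x)\le8B'.\tag{4}$$
If $x=a_s-1$, the left side is at most $H(a_i,a_s)-8$, and (C3) applies. If $x=4-4b_s$, it is at most
$$2(a_i-6)+x=2(a_i-2b_s)-8,$$
and (C2) applies because $b_s=c_s(p_i)$.

The second is
$$\min\{\alpha_i,h\}\le B'.\tag{5}$$
Suppose that both numbers exceed $B'$. Then both exceed $y$, so $\alpha_i=a_i-6$ and $h=\lceil x/6\rceil$. It follows that $a_i-6>B'$, that $x>6B'$, and that $x\ge h>B'$. Hence $H(a_i-6,x)>8B'$, contrary to (4).

*Condition (a).* If $p_i=q$, then $\beta_i=b_i-1\le B'$. Let $p_i\ne q$. If $\alpha_i\le h$, then (5) gives $\alpha_i\le B'$. Otherwise (5) gives $h\le B'$, and $\beta_i\le\max\{b_i-1,h\}\le B'$.

*The large tiles.* Algorithm 2 and $h\le x$ give the following upper bounds.

| | $\alpha_j$ is at most | $\beta_j$ is at most |
|---|---|---|
| $p_j=q$ | $\max\{a_j-6,\ x\}$ | $b_j-1$ |
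| $p_j\ne q$ | $\max\{a_j-6,\ y\}$ | $\max\{b_j-1,\ x\}$ |

Both $y$ and $b_j-1$ are at most $B'$. Every large tile $j$ is therefore of at least one of two kinds.

- It is *falling* if $p_j'=p_j$ and $a_j'=a_j-6$.
- It is *following* if $p_j'=q$ and $a_j'\le x$.

*Condition (b) for a falling tile $j$.* For every tile $i$ and bit $v$,
$$c_i'(v)\ge\min\{c_i(v),c_s(v)\}-1.$$
If $v\ne p_i$, this follows from $\beta_i\ge b_i-1$. If $v=p_i$, then $\alpha_i$ is at least the minimum of $a_i+4$ and its target. That target is $x\ge a_s-1$ when $v=q$, and $y=b_s-1$ otherwise.

Now apply the old (C2) to $j$ with both $i$ and $s$. This gives
$$a_j'-2c_i'(p_j)\le4B-6+2=4B'.$$

*Condition (b) for a following tile $j$.* It suffices to prove $x-2c_i'(q)\le4B'$ for every $i$. Put $z_i=x$ if $p_i=q$, and otherwise let $z_i$ be the value in Algorithm 2. In both cases
$$c_i'(q)\ge\min\{c_i(q)+4,\ z_i\}.$$
We check each possible term of this minimum.

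- By (2) and (C2), $x-2(c_i(q)+4)\le a_s-2c_i(q)-4\le4B'$.
- If $z_i=x$, then $x-2z_i=-x\le4B'$ by (3).
- Otherwise $z_i=h<\alpha_i$ and $p_i\ne q$. Then $x-2z_i\le4h\le4B'$ by (3) and (5).

*Condition (c).* Take large tiles with $p_i'\ne q=p_j'$. Tile $i$ is falling. If $j$ is also falling, then $H(a_i',a_j')=H(a_i,a_j)-18\le8B'$. If $j$ is following, then $H(a_i',a_j')\le H(a_i-6,x)\le8B'$ by (4).

Lemma 5.2 completes the proof. ∎

### 5.3 The sufficient fault threshold

**Theorem 5.5 (Exact agreement with one spike per tile).** Let $n\ge7f+1$, and let $\rho$ be arbitrary.

1. For binary inputs, SpikeOnce with the two-counter rule is a fixed-order protocol that reaches exact agreement with slack $0$ in $O(f^3)$ epochs.
2. For inputs in $[0,1]$ and every integer $Q\ge1$, a fixed-order protocol reaches exact agreement with slack $1/(2Q)$ in $(f+1)^{O(Q)}$ epochs.

In both cases each correct tile among the first $7f+1$ fires once, and no other correct tile fires.

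*Proof.* Equal initial states are $(-1)$-coherent, and arbitrary initial states are $4$-coherent. By Lemmas 5.3 and 5.4, the states after $N$ steps, $k$ of them irregular, are $(5k-N)$-coherent. For $N=5f+1$ and $k\le f$ this number is negative, so all preferences agree. The rule has cost $5$, and Theorem 4.1 applies.

After step $t$ all counters lie in $[-t,4t]$. An alphabet of $O(f^2)$ messages therefore suffices, and the code of Section 3.1 sends each with one spike. This proves the first part.

For the second part, round each input to a nearest point $k_i/Q$. Run $Q$ binary instances side by side. In instance $\theta\in\{1,\dots,Q\}$, tile $i$ has input $1$ exactly when $k_i\ge\theta$. One spike encodes the tuple of all $Q$ messages. The output is $1/Q$ times the number of instances that decide $1$.

Instances with $\theta$ at most the least correct $k_i$ decide $1$. Instances with $\theta$ above the greatest correct $k_i$ decide $0$. The common output thus lies in the range of the rounded correct inputs. ∎

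Theorems 3.3 and 5.5 show that the least $n>2f$ that admits exact binary agreement by a fixed-order protocol is $(7-o(1))f$.

**Remark 5.6.** Applying Lemma 3.2 at $n=7f+1$ shows in passing that no interval family of clique number $f$ forces more than $5f$ First-Fit colors. Nothing above depends on this consequence.

## 6. A variant with one epoch per turn

The long turns in Theorem 5.5 come from its alphabet. We now use a rule with one-bit messages. Its monotonicity lets one value of the affine code represent all $Q$ instances. This is the threshold decomposition known from median filtering [14].

Write the bits as $\pm1$. A state is an odd integer $S$, and the initial states are $\pm1$. The preference and the message are both the sign of $S$. On message $v$, the new state is
$$g_v(S)=\begin{cases}S+2v&\text{if }\operatorname{sign}S=v,\\ S+4v&\text{otherwise.}\end{cases}$$
On odd integers, $g_v(S)$ is nondecreasing in both $S$ and $v$. The default runs keep their signs.

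**Lemma 6.1 (One-counter rule).** This rule has cost $6$.

*Proof.* Let $U=\max_iS_i$ and $W=\max_i(-S_i)$. Put $\phi(s)=s$ for $s>0$ and $\phi(s)=2s$ for $s<0$, and let $\Psi=\phi(U)+\phi(W)$. If two preferences differ, then $\Psi>0$.

For odd $s$, the difference $\phi(g_{+1}(s))-\phi(s)$ equals $2$ if $s>0$, and is at most $8$ if $s<0$. The difference $\phi(g_{-1}(s))-\phi(s)$ is always at most $-4$.

In a regular step with message $+1$ we have $U>0$. The pair $(U,W)$ becomes $(g_{+1}(U),g_{-1}(W))$, so $\Psi$ falls by at least $2$. The message $-1$ is symmetric.

In any step, $U$ and $W$ become at most $g_{+1}(U)$ and $g_{+1}(W)$. At least one of $U$ and $W$ is positive, so $\Psi$ rises by at most $10$.

After step $1$ we have $\Psi=-1$ if the step is regular, and $\Psi=2$ otherwise. After $N$ steps, $k$ of them irregular, it follows that $\Psi\le1+12k-2N$. This is negative for $N=6f+1$ and $k\le f$. ∎

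**Theorem 6.2 (Exact agreement with the affine code).** Let $n\ge8f+1$, and let $Q\ge1$ be an integer with $2\rho Q<1$. For inputs in $[0,1]$, a fixed-order protocol reaches exact agreement with slack $1/(2Q)$ in $8f+1$ epochs. Each correct tile fires at most once, and at most one correct tile fires in each epoch.

*Proof.* Run $Q$ instances of Algorithm 1 with the one-counter rule. Use the inputs and output from the proof of Theorem 5.5. By Theorem 4.1 and Lemma 6.1, it remains to send the $Q$ bits of a speaker in one epoch.

A bit vector that is nonincreasing in $\theta$ is determined by its number $k$ of positive entries. The speaker encodes $k/Q$. Since $\rho<1/(2Q)$, rounding the decoded value recovers $k$. Any event from a faulty speaker, and silence, is also read as some $k\in\{0,\dots,Q\}$. All received vectors are therefore nonincreasing.

We must check that the vector that a correct speaker needs to send is nonincreasing too. This is clear for inputs. Within one instance, the initial majority is a nondecreasing function of the received bits. The bit processed in a later step is:

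- $+1$ if at most $f$ of all bits received so far are negative;
- $-1$ if at most $f$ of them are positive;
- the newly received bit otherwise.

This is also a nondecreasing function of the received bits. By monotonicity of $g$, so is the state. The function is the same in every instance, so the states and their signs are nonincreasing in $\theta$. ∎

## 7. Implementation implications and limitations

### 7.1 Communication and local cost

For comparison, the table lists the proved guarantees.

| Protocol | Tiles | Correct spikes | Epochs | Disagreement | Slack |
|---|---|---|---|---|---|
| SpikeTrim [1] | $\ge3f+1$ | $\le nR$ | $R$ | $\le\Phi_\rho$ as $R\to\infty$ | $R\rho$ |
| Theorem 5.5, binary | $\ge7f+1$ | $\le7f+1$ | $O(f^3)$ | $0$ | $0$ |
| Theorem 6.2, $2\rho Q<1$ | $\ge8f+1$ | $\le8f+1$ | $8f+1$ | $0$ | $1/(2Q)$ |

Each binary instance stores $O(\log f)$ bits and performs a constant number of integer operations per turn. Neither protocol sorts values or stores a value for each sender.

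As an example, take $n=40$ and $\rho=0.025$ as in [1], with $f=4$ in place of their $f=8$. Theorem 6.2 with $Q=19$ gives exact agreement within $0.027$ of the input range, using at most $33$ correct spikes. SpikeTrim uses up to $40$ spikes per epoch and has $\Phi_\rho\approx0.057$.

### 7.2 Limitations

The protocols need a clean start and a common epoch count. Unlike SpikeTrim, they have no proved recovery from memory corruption during a run. A tile fires a value computed from its counters, which need not equal the control parameter that it is currently using.

The lower bound is asymptotic in $f$, and the exact threshold for small $f$ remains open. Its disagreement floor depends on $n$ and $f$ and may be very small. It does not cover randomized protocols, or protocols in which the firing order depends on the execution. We report no simulations or hardware measurements.

## 8. Conclusion

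For $n\ge7f+1$, the spikes of a single SpikeTrim epoch suffice for exact Byzantine agreement when the tiles fire one after another. Among deterministic fixed-order protocols, the constant $7$ cannot be lowered. It remains open whether one-bit messages can also attain $7$, and whether an execution-dependent firing order can go below it.
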